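# Jumping Automata for Bisimulation-Invariant MSO with the Equal-Level Predicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The μ-calculus is the bisimulation-invariant fragment of monadic second-order logic (MSO), but the epistemic μ-calculus falls short of this fragment once MSO can compare levels. Dima, Maubert and Pinchinat asked for an extension of jumping automata that closes the gap. We give one, for countable trees without leaves and arbitrary synchronous (length-preserving) knowledge relations. Our automata have several heads, which stay on a common level and may move upwards, and they are preceded by quantifiers over the strategies of a blind agent. They define exactly the bisimulation-invariant properties expressible in MSO with the equal-level predicate and the knowledge relations. A fixed number of heads suffices, and two suffice on finitely branching trees. The equivalence fails with one head, without upward moves, or with boundedly many quantifiers. The proof also shows that, on trees without leaves, MSO with the equal-level predicate can simulate quantification over relations of any arity between nodes of equal level.

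## 1 Introduction

Janin and Walukiewicz proved that a bisimulation-invariant property is definable in MSO exactly when it is definable in the μ-calculus, or equivalently by an alternating parity automaton [8]. This explains why so many temporal and strategic logics translate into the μ-calculus.

Imperfect information adds relations between histories. The corresponding fixpoint logic is the epistemic μ-calculus [14], and Dima, Maubert and Pinchinat showed that it is equivalent to jumping tree automata [5, 9]. They also showed that it cannot say that a blind synchronous agent has a strategy to reach a goal. This property is bisimulation-invariant and definable in MSO with the equal-level predicate [16]. They therefore posed the problem of generalizing jumping automata so as to match, modulo bisimulation, MSO with such additional predicates [5, Section 5]. Their subsequent paper [6] establishes that expressive completeness survives for bounded-memory relations and fails for a perfect-recall relation.

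Two lines of work come close to this problem. The first captures all of MSO with the equal-level predicate by temporal logics, namely quantified CTL with imperfect information [2] and HyperQCTL\* [4]. These logics quantify over arbitrary sets of nodes, so they distinguish bisimilar trees. The second uses the polyadic μ-calculus [1, 11], which by Otto's theorem captures bisimulation-invariant polynomial time on finite systems (see also [3]). That logic is invariant, but it already defines non-regular properties of words.

The difficulty is that the strength of MSO with the equal-level predicate depends on the width of the tree. On a single path it defines only regular properties, while on the binary tree it contains second-order arithmetic. A matching formalism must have the right strength at both extremes and for every rate of growth in between. In particular, we cannot follow [8] and evaluate formulas on a tree in which every child is duplicated infinitely often, because this turns a path into a tree that contains a grid.

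We solve the problem for the equal-level predicate together with any synchronous relations, on the trees of [5], which are countable and have no leaves. There are three results.

First, allowing quantification over relations between nodes of equal level does not increase the expressive power of the logic (Theorem 4). For instance, bisimilarity of two nodes of equal level is monadically definable.

Second, the bisimulation-invariant fragment is captured by two-way multi-head jumping automata preceded by quantifiers over sets of levels (Theorem 10 and Corollary 14). A set of levels is a strategy of a blind agent with two actions. Thus the quantifier in the counterexample of [5] is the only second-order quantifier that has to be added. The translations are effective and do not depend on the knowledge relations, which need not be regular or even computable.

Third, each addition is necessary: upward moves, a second head, and an unbounded number of quantifiers (Theorem 17).

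Several ingredients are borrowed. Ordering bisimulation classes inside a polyadic logic is Otto's idea [11]. Quantification over sets of levels also occurs in HyperQPTL (see [4]). We use Stockmeyer's nested counters [15], the composition method [13], and a form of Moschovakis's stage comparison [10].

Section 2 defines the logics and automata. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists what remains open. Two proofs are deferred to the appendices.

## 2 Preliminaries

Fix finite sets $AP$ of propositions and $Ag$ of agents. A *tree* $t$ is a nonempty prefix-closed subset of $\mathbb N^*$ in which every node has a child, with a labelling $\ell$ of its nodes by subsets of $AP$. Its *level* $t_n$ is the set of nodes of length $n$. The *width* $w(n)\le\omega$ is the size of $t_n$. Since there are no leaves, $w$ is nondecreasing.

We write $x|n$ for the ancestor of $x$ on level $n$, and $\mathrm{word}(x)$ for the sequence of labels from the root to $x$. Every node counts as one of its own siblings.

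A *relation profile* gives each agent $a$ a binary relation $\sim_a$ on $(2^{AP})^*$. For nodes, $x\sim_a y$ means $\mathrm{word}(x)\sim_a\mathrm{word}(y)$. The profile is *synchronous* if related words always have the same length. An agent is *blind* if her relation is equality of length.

### 2.1 Bisimulation and reduced trees

Let $\simeq_0$ relate all nodes. Let $x\simeq_{\alpha+1}y$ hold if $\ell(x)=\ell(y)$ and every child of either node is $\simeq_\alpha$-related to a child of the other. Take intersections at limit ordinals. *Bisimilarity* $\simeq$ is the intersection of all these relations. For finite $k$, the relation $\simeq_k$ has finite index. On finitely branching trees, $\simeq$ equals $\simeq_\omega$.

A tree is *reduced* if distinct siblings are never bisimilar. We obtain $\mathrm{red}(t)$ by keeping the root and, below each kept node, one child from each bisimilarity class of its children.

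Define $h:t\to\mathrm{red}(t)$ by fixing the root and sending a child $x'$ of $x$ to the kept child of $h(x)$ that is bisimilar to $x'$. This map is onto, preserves words, and maps the children of $x$ onto the children of $h(x)$ in $\mathrm{red}(t)$. Hence $\mathrm{red}(t)$ is reduced and bisimilar to $t$. Bisimilar reduced trees are isomorphic. So a property of trees is bisimulation-invariant exactly when it never separates $t$ from $\mathrm{red}(t)$.

### 2.2 Second-order logics

The logic $\mathrm{MSO}_{eq}$ has variables for nodes and sets of nodes. Its atoms are $p(x)$, $x=y$, $x\in X$, "$y$ is a child of $x$", $x\sim_a y$, and the equal-level predicate $eq(x,y)$.

A relation on nodes is *synchronous* if each of its tuples lies within one level. Different tuples may lie on different levels. *Synchronous second-order logic* (SSO) extends $\mathrm{MSO}_{eq}$ with quantifiers over synchronous relations of any arity.

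### 2.3 Jumping automata with a blind prefix

Fix a synchronous profile and a number $d\ge1$ of *heads*. The states of the transition system $t^{[d]}$ are the tuples $(x_1,\dots,x_d)$ of nodes on a common level. It has the following *moves*:

- $\downarrow$: every head goes to one of its children;
- $\uparrow$: every head goes to its parent;
- $\mathit{sib}_i$: head $i$ goes to a sibling;
- $eq_i$: head $i$ jumps to any node of its level;
- $a_i$, for $a\in Ag$: head $i$ jumps to a node $y$ with $x_i\sim_a y$;
- $\sigma$, for a map $\sigma$ of $\{1,\dots,d\}$ into itself: the tuple becomes $(x_{\sigma(1)},\dots,x_{\sigma(d)})$.

The proposition $p_i$ holds when $p\in\ell(x_i)$. A *level variable* $B$ denotes a subset of $\mathbb N$, and holds at the tuples whose level is in that subset.

**Definition 1.** A *blind-prefix jumping automaton* (BJA) with $d$ heads consists of a prefix $Q_1B_1\dots Q_kB_k$, with $Q_j\in\{\exists,\forall\}$, and an alternating parity automaton. The latter reads the propositions $p_i$ and $B_j$. Its transitions are positive Boolean combinations of expressions $\langle m\rangle q$ and $[m]q$, where $m$ is a move and $q$ is a state.

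Acceptance is a game. Eve and Adam first choose the sets $B_1,\dots,B_k$ in order, with Eve choosing the existential ones. They then play the usual acceptance game on $t^{[d]}$, starting with all heads at the root. Eve resolves disjunctions and diamonds, and Adam resolves conjunctions and boxes. A player who cannot move loses. Eve wins an infinite play if the least colour occurring infinitely often is even.

The jumping automata of [5] are the case of one head, an empty prefix, and the moves $\downarrow$ and $a_1$.

A *matrix* is a μ-calculus formula over these moves and propositions, without free fixpoint variables. The following standard fact lets us replace the automaton in a BJA by a matrix.

**Proposition 2** ([7, Chapters 9 and 10]). *Over multimodal transition systems, μ-calculus sentences and alternating parity automata can be effectively translated into each other.*

**Lemma 3.** *A BJA accepts $t$ if and only if it accepts $\mathrm{red}(t)$.*

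*Proof.* Fix the level variables and apply $h$ to each head. This preserves propositions and moves. Conversely, moves $\downarrow$ and $\mathit{sib}_i$ lift along $h$ because $h$ maps children onto children. Jumps lift because $h$ is onto and preserves words. The remaining moves commute with $h$. We thus have a bisimulation between $t^{[d]}$ and $\mathrm{red}(t)^{[d]}$ for every choice of the level variables. ∎

A *level formula* is an MSO formula over $(\mathbb N,<)$ that may use matrices, evaluated at the root, as additional atoms. Inside a matrix, a first-order variable $n$ stands for the set $\{n\}$.

Every level sentence translates into a BJA with the same number of heads. Indeed, inclusion of sets of levels, being a singleton, and the order of singletons are expressed by one-head matrices. Matrices are closed under Boolean operations, so it remains to take a prenex form.

## 3 Equivalence of monadic and synchronous second-order logic

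In this section, a *structure* is a tree with an arbitrary synchronous binary relation $\sim_a$ on its nodes for each agent. These relations need not be determined by words.

**Theorem 4.** *From every SSO sentence one can compute an $\mathrm{MSO}_{eq}$ sentence that is equivalent to it on all structures.*

We prove a stronger statement, which is also used in Section 4. A *numbering* $\iota$ maps each level $t_n$ bijectively onto $\{j\in\mathbb N:j<w(n)\}$. Write $(n,j)$ for node number $j$ of level $n$. The *level structure* $L(t,\iota)$ is $(\mathbb N,<)$ with the following relations:

- $D(n,m,n',m')$ if $n\le n'$ and $0\le m-n=m'-n'<w(n)$;
- $L_p(n,n+j)$ if $p$ holds at $(n,j)$;
- $R_a(n,n+i,n+j)$ if $(n,i)\sim_a(n,j)$;
- $P(n,n+i,n+1+j)$ if $(n+1,j)$ is a child of $(n,i)$.

**Proposition 5.** *From every SSO sentence $\varphi$ one can compute an MSO sentence $\varphi^\circ$ such that, for every structure $t$ and every numbering $\iota$,*
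$$t\models\varphi\iff L(t,\iota)\models\varphi^\circ .$$

A relation of arity $d$ holds $w(n)^d$ bits on level $n$, whereas a set of levels holds one. On a long interval of constant width, there is no room to spread these bits over nearby levels. We therefore replace such intervals by short equivalent ones, and show that the level structure can compute the replacements.

Fix $\varphi$. A bound is *elementary* if it is a tower of exponentials whose height can be computed from $\varphi$. Until the end of the proof of Proposition 5, *definable* means definable in $L(t,\iota)$ by an MSO formula that is computable from $\varphi$ and independent of $t$ and $\iota$.

A numbered structure is described by its sequence of *columns* $c_0c_1\dots$. The column $c_n$ records $w(n)$, the labels and relations on level $n$, and, for $n>0$, the number of the parent of each node. For finite $W$, let $\Gamma_W$ be the finite set of columns of width $W$ whose parent map is a permutation of $\{0,\dots,W-1\}$.

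A *stretch* is a maximal interval of levels of the same finite width $W$. Its first column is its *entry*. The remaining columns form its *body*, which is a word over $\Gamma_W$. Replacing nonempty finite factors of a body by nonempty finite words over $\Gamma_W$ yields another numbered structure.

**Lemma 6.** *There are maps $\mathrm{sh}:\Gamma_W^*\to\Gamma_W^*$, with $\mathrm{sh}(u)$ computable in time elementary in $W+|u|$, such that:*

1. *the length of $\mathrm{sh}(u)$ is elementary in $W$, it is zero exactly when $u$ is empty, and $\mathrm{sh}(uv)=\mathrm{sh}(\mathrm{sh}(u)v)$;*
2. *the truth of $\varphi$ is unchanged when any number of disjoint finite factors $u$ of bodies are simultaneously replaced by $\mathrm{sh}(u)$.*

*Moreover, for a structure with columns $uv^\omega$ of width at most $W$, the truth of $\varphi$ is decidable in time elementary in $W+|uv|$.*

The proof is in Appendix A. To run these algorithms we need working space. Put
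$$E_0(W)=W,\qquad E_{k+1}(W)=E_k(W)\cdot2^{E_k(W)},\qquad E_k(\omega)=\omega .$$
Every elementary function of $W\ge1$ is bounded by some $E_k$. The *$k$-window at $n$* is the interval $[n,n+E_k(w(n)))$. In this window, the level $n+j$ represents the number $j$.

**Lemma 7.** *For every $k$, the relation $D_k(n,m,n',m')$, given by $n\le n'$ and $0\le m-n=m'-n'<E_k(w(n))$, is definable.*

*Proof.* We have $D_0=D$. To define $D_{k+1}$, guess a number $s$ with $1\le s\le E_k(w(n))$, given by the level $n+s-1$. With $D_k$ and the successor relation, we can shift any position $i\ge n$ by any $j\le s$.

Guess a set that cuts $[n,n+s2^s)$ into cells of length $s$. Guess a second set that writes $0,1,\dots,2^s-1$ in binary in these cells. These guesses can be checked: the first cell contains only zeros, the last is the first to contain only ones, and incrementation compares positions at distance $s$. Do the same from $n'$, using other set variables.

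Now $0\le m-n=m'-n'<s2^s$ holds exactly when $m$ and $m'$ lie at the same offset in cells with the same content. Both conditions are expressible by shifts of length less than $s$. Every admissible $s$ has $s2^s\le E_{k+1}(w(n))$. Conversely, all required distances are obtained with $s=E_k(w(n))$, or with large enough $s$ if $w(n)=\omega$. ∎

Numbers in windows can therefore be added and compared, even when the windows are at different levels. They can also be multiplied, with the product in a larger window. Indeed, the multiples of $j$ form a definable set, and for $1\le i\le j$ the product $ij$ is the least multiple $z$ of $j$ such that $j+1$ divides $z+i$. So tuples of numbers can be coded as numbers.

A finite word of finite columns is described by a fixed number of relations on numbers, such as "$p$ holds at node $j$ of column $i$". The same is true of a list of such words. A set of levels *stores* such an object *at $n$* if it codes these relations in a window at $n$. Objects of size elementary in $w(n)$ fit into the $k$-window for some fixed $k$.

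**Lemma 8.** *Let $f$ be computable in elementary time. For finite $w(n)$ and inputs of size elementary in $w(n)$, the statement "$Y$ stores at $n$ the image under $f$ of the object that $X$ stores at $n$" is definable.*

*Proof.* Take a one-tape Turing machine computing $f$ on codes. Choose $k$ so that $R=E_k(w(n))$ exceeds the space it uses on these inputs. Guess its successive configurations, each of length $R$, written one after another from level $n$. This takes one set variable for each tape symbol and state. Correctness is a condition on the first and last configurations and on positions at distances $R-1$, $R$ and $R+1$. It is expressible by Lemma 7. ∎

The next lemma handles inputs of unbounded length.

**Lemma 9.** *For finite intervals $[n,m)$ within the body of a stretch, the statement "$Y$ stores $\mathrm{sh}(c_n\dots c_{m-1})$ at $n$" is definable.*

*Proof.* The empty interval is trivial. Otherwise, let $W=w(n)$, and choose $k$ so that every value of $\mathrm{sh}$ on $\Gamma_W^*$ can be stored in $R=E_k(W)$ positions. Cut $[n,m)$ at $n,n+R,n+2R,\dots$, and let $u_i$ be the piece starting at the cut point $i$. It has at most $R$ columns. Its description can be read from $D$, $L_p$, $R_a$ and $P$, and stored at $i$ by Lemma 7.

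Guess a single set which, for every cut point $i$, stores a word $v_i$ within $[i,i+R)$. Require that:

- $v_n$ is empty;
- $v_{i+R}=\mathrm{sh}(v_iu_i)$ for consecutive cut points;
- $Y$ stores $\mathrm{sh}(v_iu_i)$ at $n$, where $i$ is the last cut point.

Each computation has input of elementary size, so Lemmas 7 and 8 express these requirements. By Lemma 6(1), they force $v_i=\mathrm{sh}(c_n\dots c_{i-1})$ and the stated value of $Y$. ∎

*Proof of Proposition 5.* Using $D$, we can compare widths and test whether they are finite. Hence stretches are definable, and so is the distinction between the following two cases.

**Case 1: $w$ has a finite maximum $W$.** The last stretch is infinite. By Ramsey's theorem, its body factors into nonempty words $u_0u_1\dots$ with $\mathrm{sh}(u_1)=\mathrm{sh}(u_2)=\cdots$. Guess such a factorization and check it by Lemma 9.

Shorten every $u_i$ and the body of every earlier stretch. By Lemma 6(2), the resulting structure agrees with $t$ on $\varphi$. Its columns form an ultimately periodic word, described by a list indexed by the widths $V\le W$ that occur. For $V<W$ the list contains an entry and a shortened body. For $W$ it contains an entry, $\mathrm{sh}(u_0)$ and $\mathrm{sh}(u_1)$.

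This list is definable by Lemma 9 and has size elementary in $W$. Store it at the first level of the last stretch, and use Lemma 8 to run the decision procedure of Lemma 6.

**Case 2: $w$ is unbounded or reaches $\omega$.** For $j\in\mathbb N$, let $n(j)$ be the least level with $j<w(n(j))$. Represent $j$ by the level $n(j)+j$. This representation is strictly increasing in $j$.

The pairs $(n(j),n(j)+j)$ are definable. They are the pairs $(n,m)$ such that $D(n,m,n,m)$ holds and no $n'<n$ and $m'$ satisfy $D(n',m',n,m)$. By Lemma 7, represented numbers can be compared with numbers in any window. They can be added and multiplied inside a sufficiently late window. Since sets of represented numbers are sets of levels, this interprets second-order arithmetic.

All stretches are now finite. Let $t'$ result from shortening all their bodies. By Lemma 9, the entries and shortened bodies, indexed by their widths, are described by definable relations on represented numbers. If there is a first infinite level, the columns from that level onwards are also so described, using the infinite window at that level.

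Concatenating these pieces defines the columns of $t'$ arithmetically from these relations. Thus "$t'\models\varphi$" is a sentence of second-order arithmetic in these relations, and translates into MSO over $L(t,\iota)$. By Lemma 6(2), it holds exactly when $t\models\varphi$. ∎

*Proof of Theorem 4.* We define a numbering in $\mathrm{MSO}_{eq}$ from two parameters. Let $C$ contain exactly one child of every node. The *ray* of $x$ is the infinite path from $x$ whose later nodes lie in $C$. Distinct nodes of one level have disjoint rays.

Let $M$ meet every ray and contain at most one node of each level. Such a set exists: enumerate the nodes, and choose on the ray of each a node deeper than all previous choices. The *key* of $x$ is the level of the first node of $M$ on its ray. Keys are distinct within a level, so ordering each level by keys gives a numbering $\iota$.

Let $x\in t_n$ and $n\le n'\le m'$. Then $\iota(x)=m'-n'$ holds exactly when there is a bijection between the levels $n',\dots,m'$ and the rays of those $y\in t_n$ whose key is at most that of $x$. Each of these rays meets each of these levels in one node. Such a bijection is therefore a set of nodes, and its existence is expressible in $\mathrm{MSO}_{eq}$.

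This defines all relations of $L(t,\iota)$ on the $eq$-classes. For example, $D(n,m,n',m')$ says that $n\le n'$ and that some $x\in t_n$ satisfies both $\iota(x)=m-n$ and $\iota(x)=m'-n'$. The required sentence says that there are $C$ and $M$ as above for which $\varphi^\circ$ holds. ∎

## 4 Equivalence of blind-prefix automata and invariant MSO

**Theorem 10.** *There is a constant $d_0$ for which the following translations are effective. Each is independent of the relation profile and correct for every synchronous profile.*

1. *Every BJA translates into an equivalent $\mathrm{MSO}_{eq}$ sentence, and this sentence is bisimulation-invariant.*
2. *Every $\mathrm{MSO}_{eq}$ sentence $\varphi$ translates into a BJA with $d_0$ heads that accepts a tree $t$ if and only if $\mathrm{red}(t)\models\varphi$.*
3. *Every such $\varphi$ also translates into a BJA with two heads that satisfies this equivalence for all finitely branching $t$.*

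For the first point, a set of states of $t^{[d]}$ is a synchronous relation, and a level variable is a union of $eq$-classes. The usual second-order translation of the μ-calculus thus turns a BJA into an SSO sentence. Theorem 4 and Lemma 3 complete the argument.

For the other two points, Lemma 3 allows us to consider only reduced trees. We shall define a numbering by matrices and apply Proposition 5.

We use the following operations on relations defined by matrices. The moves $\sigma$ rename arguments, and the moves $eq_i$ quantify over the current level. After a move $\downarrow$, the moves $\mathit{sib}_i$ quantify, in any order, over the children of the previous positions. The matrices
$$\mu X.(n\wedge\theta)\vee\langle\uparrow\rangle X\qquad\text{and}\qquad\mu X.(n\wedge\theta)\vee\langle\downarrow\rangle X$$
evaluate $\theta$ at the ancestors on level $n$, and at some descendants on level $n$, respectively.

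Write $\ell_i$ for the label under head $i$. Bisimilarity is defined with two heads by
$$\mathit{Bis}=\nu X.\ \ell_1=\ell_2\wedge[\downarrow]\big(\langle \mathit{sib}_1\rangle X\wedge\langle \mathit{sib}_2\rangle X\big).$$
Distinct nodes of one level have ancestors that are distinct siblings. On reduced trees, $\nu X.\,\mathit{Bis}\wedge[\uparrow]X$ therefore defines equality.

An *ordering scheme* consists of a matrix defining a binary relation $\prec$ and a level formula $\mathit{ok}$, with common level parameters. We require that, on every reduced tree, $\mathit{ok}$ implies that $\prec$ linearly orders each level with order type at most $\omega$. The scheme *covers* a tree if some parameters satisfy $\mathit{ok}$ there.

**Lemma 11.** *There is an ordering scheme with two heads that covers all finitely branching reduced trees.*

*Proof.* Let $H$ be an infinite set of levels. On level $n$, let $\approx_H$ be $\simeq_{m-n}$, where $m$ is the least element of $H$ with $m\ge n$. It has finitely many classes on each level and is defined by
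$$\mathit{Eq}_H=\mu X.\ H\vee\big(\ell_1=\ell_2\wedge[\downarrow](\langle \mathit{sib}_1\rangle X\wedge\langle \mathit{sib}_2\rangle X)\big).$$

Fix an order on labels, and order these classes by induction on $m-n$. On a level in $H$ there is one class. Elsewhere, compare labels first. If the labels agree, put $x<_Hy$ when the greatest class containing a child of exactly one of $x,y$ contains a child of $y$.

This last condition says that $y$ has a child $y'$ that is equivalent to no child of $x$, and that every child of $x$ above $y'$ in the order is equivalent to a child of $y$. Hence $<_H$ is defined by
$$\mu X.\ \neg H\wedge\Big(\ell_1<\ell_2\vee\big(\ell_1=\ell_2\wedge\langle\downarrow\rangle[\mathit{sib}_1]\big(X\vee(\neg \mathit{Eq}_H\wedge\langle \mathit{sib}_2\rangle \mathit{Eq}_H)\big)\big)\Big).$$

Given infinite sets $H_0,H_1$, compare nodes by $<_{H_0}$ and break ties by $<_{H_1}$. Let $\prec$ extend this comparison lexicographically to the sequences of ancestors, starting from the root. Two heads define $\prec$: they move up to a level where the comparison is strict, and check that all levels nearer the root give ties.

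On each level, $\prec$ is a strict total preorder with finitely many classes. Let $\mathit{ok}$ say that $H_0,H_1$ are infinite and that distinct nodes of a level are always $\prec$-comparable. This gives an ordering scheme with two heads.

Now let $t$ be reduced and finitely branching. Choose $0=m_0<m_1<\cdots$ so that $\simeq_{m_{j+1}-n}$ separates all non-bisimilar nodes of each level $n\le m_j$. Put $H_i=\{m_j:j\equiv i\bmod 2\}$. If $m_{j-1}<n\le m_j$, then $m_{j+1}$ is the first element at or after $n$ in one of these two sets. So distinct siblings on level $n$ are never tied, and $\mathit{ok}$ holds. ∎

With infinite branching, siblings may be indistinguishable at every finite depth. Appendix B treats this case.

**Lemma 12.** *There is an ordering scheme that covers all reduced trees that are not finitely branching. Its number of heads does not depend on $AP$ or $Ag$.*

We next convert ranks into distances between levels.

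**Lemma 13.** *Let $n\le n'$ be level parameters. Suppose that matrices define a set $S$ of $k$-tuples of $t_n$ and a strict total preorder $\prec$ on $S$, whose classes have order type at most $\omega$. Then there is a matrix $\mathit{Count}$ that holds at a tuple $\bar x$ of level $m\ge n'$ exactly when $\bar x|n$ belongs to $S$ and has rank $m-n'$. For $k=1$, it needs no additional heads.*

*Proof.* Let $G$ be the least solution of
$$G(\bar x)\iff \bar x\text{ is on level }n'\ \vee\ \exists\bar y\,\big(\bar y|n\prec\bar x|n\ \wedge\ G(\mathrm{parent}(\bar y))\big),$$
where $\bar y$ ranges over the current level. Every tuple of $t_n$ has descendants on all later levels. By induction on $m\ge n'$, if $\bar x|n\in S$ then $G(\bar x)$ holds exactly when $\bar x|n$ has rank at least $m-n'$. Let $\mathit{Count}$ be the conjunction of $\bar x|n\in S$, $G$ and $\neg\langle\downarrow\rangle G$.

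For $k=1$, the recursion jumps with head 2, tests $\prec$ at the ancestors, exchanges heads 1 and 2, and moves up. ∎

*Proof of Theorem 10, points 2 and 3.* Take an ordering scheme and parameters satisfying $\mathit{ok}$ on a reduced tree $t$. Let $\iota$ be the induced numbering. For $x\in t_n$ and $n\le n'\le m'$, we have $\iota(x)=m'-n'$ exactly when some descendant of $x$ on level $m'$ satisfies $\mathit{Count}$.

The relations of $L(t,\iota)$ are now given by level formulas, with no additional heads:

- for $D$, choose a node and test its number twice;
- for $L_p$, choose a node and test its number and label;
- for $R_a$, test the number of a node, jump along $\sim_a$, and test the new number;
- for $P$, test the number of a node, move up, and test the new number.

Substitute these formulas into $\varphi^\circ$, conjoin $\mathit{ok}$, and quantify the parameters existentially. By Proposition 5, a reduced tree satisfies the resulting level sentence exactly when it is covered by the scheme and satisfies $\varphi$.

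The scheme of Lemma 11 gives point 3. The disjunction of the sentences for Lemmas 11 and 12 gives point 2. In both cases, Lemma 3 transfers the equivalence from $\mathrm{red}(t)$ to $t$. ∎

**Corollary 14.** *Fix a synchronous profile and a class $\mathcal C$ of trees closed under $\mathrm{red}$ up to isomorphism. Over $\mathcal C$, BJA define exactly the $\mathrm{MSO}_{eq}$-definable properties that are bisimulation-invariant over $\mathcal C$. If all trees in $\mathcal C$ are finitely branching, two heads suffice.*

*Proof.* An invariant sentence has the same value on $t$ and $\mathrm{red}(t)$, so Theorem 10 applies. ∎

Examples of such classes are all trees, the trees of arity at most $k$, and the unfoldings of finite transition systems without deadlocks.

The next corollary concerns ATL with imperfect information, interpreted as in [5] on *tree-arenas*, whose labels record the last joint action.

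**Corollary 15.** *For synchronous reflexive relations and any finite set of agents, every formula of ATL with imperfect information is equivalent on tree-arenas to a BJA.*

*Proof.* A strategy is a finite partition of the nodes, and uniformity and outcomes are expressible in $\mathrm{MSO}_{eq}$. So the formula translates into $\mathrm{MSO}_{eq}$.

By reflexivity, a uniform strategy gives the same action to nodes with the same word. Hence $h$ induces a bijection between uniform strategies on $t$ and on $\mathrm{red}(t)$. It maps the outcomes from $x$ onto those from $h(x)$, and the $\sim_a$-successors of $x$ onto those of $h(x)$. By induction, $x$ and $h(x)$ satisfy the same formulas. Corollary 14 concludes. ∎

Without synchrony we still obtain an effective syntax, provided that the equal-level predicate is present.

**Corollary 16.** *There is a computable map $\varphi\mapsto\varphi^\flat$ on $\mathrm{MSO}_{eq}$ sentences such that, for every profile, synchronous or not, $\varphi^\flat$ is bisimulation-invariant, and is equivalent to $\varphi$ whenever $\varphi$ is invariant.*

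*Proof.* Bisimilarity of siblings is witnessed by a synchronous relation. So SSO can say, without using the relations $\sim_a$, that a set $K$ is a possible set of kept nodes in the construction of $\mathrm{red}(t)$. Treat $K$ as a fresh proposition and apply Theorem 4 with no agents. Let $\varphi^\flat$ say that $\varphi$, relativized to $K$, holds for some such $K$. Then $t\models\varphi^\flat$ if and only if $\mathrm{red}(t)\models\varphi$. ∎

## 5 Inexpressivity

Let $AP=\{p,q\}$, with a single blind agent, whose jumps are the moves $eq_i$.

**Theorem 17.** *Each of the following classes fails to define some bisimulation-invariant $\mathrm{MSO}_{eq}$ property, even over binary trees:*

1. *BJA with at most $k$ quantifiers, for any fixed $k$;*
2. *BJA without the move $\uparrow$;*
3. *BJA with one head.*

*Proof.* For $\alpha\subseteq\mathbb N$, let $t_\alpha$ be the full binary tree in which $q$ marks the right children and $p$ marks the levels in $\alpha$. This tree is reduced. The *trace* of a property is the set of those $\alpha$ for which $t_\alpha$ has the property.

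The nodes $0^i1^j$ form a grid definable in $\mathrm{MSO}_{eq}$. Indeed, $0^{i+1}1^j$ is the node of the path $0^{i+1}1^*$ that is one level deeper than $0^i1^j$. The grid lines through $0^i$ and $1^j$ meet on level $i+j$. So addition of levels is definable, and multiplication follows as in Section 3. Every set of $\alpha$'s definable in second-order arithmetic is thus the trace of a sentence. By Corollary 16, it is the trace of an invariant sentence.

**Point 1.** The parity game on $t_\alpha$ is recursive in $\alpha$ and the level variables. Eve wins it if there is a strategy all of whose plays satisfy an arithmetical condition. This is a $\Sigma^1_2$ statement. With $k$ quantifiers in the prefix, the trace lies in $\Sigma^1_{k+3}$. The claim follows from the strictness of the analytical hierarchy [12].

For the other two points we show that the trace is definable in MSO over $(\mathbb N,<)$, and hence $\omega$-regular. This suffices: the singleton containing the set of squares is arithmetical, but has no ultimately periodic member.

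**Point 2.** Map a tuple to its level and the $d$ bits saying which heads see $q$. Without $\uparrow$, this is a bisimulation onto a system with states in $\mathbb N\times\{0,1\}^d$. There, $\downarrow$ increases the level and chooses all bits, $\sigma$ rearranges the bits, and $\mathit{sib}_i$ and $eq_i$ choose bit $i$ on levels other than $0$. A set of states is a $2^d$-tuple of sets of levels. Thus both matrix and prefix translate into MSO over $(\mathbb N,<)$.

**Point 3.** Fix $\alpha$ and the level variables. Call a position of the parity game a *hub* if a jump is about to be made. The continuation from a hub depends only on its level and on finitely much information about the automaton. We identify hubs that agree on these data, so a set of hubs is a tuple of sets of levels.

Let $Z=(Z_c)$ be a family of sets of hubs indexed by colours. The *stopped game* ends at the first hub reached after at least one move. Eve wins there if this hub is in $Z_c$, where $c$ is the least colour seen on the way. Plays that reach no hub are judged as usual. Let $F(Z)$ be the set of hubs from which Eve wins the stopped game.

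Apart from an initial jump into a given level, this game uses no jumps. Winning it is therefore expressible in ordinary MSO on the binary tree, with parameters that are unions of levels. By Rabin's theorem [7], this property is recognized by a parity tree automaton. On trees labelled by level, that automaton acts as an alternating word automaton. Hence $F$ is MSO-definable over $(\mathbb N,<)$.

Consider the auxiliary parity game in which, at a hub $v$, Eve chooses $Z$ with $v\in F(Z)$. Adam then chooses a colour $c$ and a hub in $Z_c$, and this step has colour $c$. Eve wins from the same hubs as in the original game. In one direction, she concatenates strategies for the stopped games. In the other, she takes a positional winning strategy and lets $Z_c$ be the next hubs it can reach with least colour $c$.

By the fixpoint formula for parity games [7] and the monotonicity of $F$, the winning hubs form the set $\nu Z_0\,\mu Z_1\cdots F(Z)$. This set is MSO-definable over $(\mathbb N,<)$. Acceptance is then a stopped game from the initial position, with every $Z_c$ equal to this set. Adding the prefix preserves MSO-definability. ∎

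## 6 Conclusions

On countable trees without leaves, and for all synchronous knowledge relations, blind-prefix jumping automata capture the bisimulation-invariant fragment of $\mathrm{MSO}_{eq}$. So does the corresponding polyadic μ-calculus with a prefix of level quantifiers. This is a result about expressiveness: the automata inherit the undecidability of $\mathrm{MSO}_{eq}$.

Our proofs use the equal-level predicate and the absence of leaves to obtain working space below each level. They do not cover trees with leaves, or knowledge relations without that predicate. For arbitrary asynchronous relations, Corollary 16 gives an effective syntax but no automaton model. We also leave open whether two heads suffice on infinitely branching trees.

## A Proof of Lemma 6

Replace the node variables of $\varphi$ by singleton sets, which are definable from inclusion. The atoms become inclusions $X\subseteq Y$ and statements
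$$\exists x_1\in X_1\dots\exists x_k\in X_k\ \beta(x_1,\dots,x_k),$$
where $\beta$ is an original atom. Put the sentence in prenex form, with $r$ quantifiers over relations of arity at most $d$.

An *annotation* assigns to each column, of width $W\le\omega$ say, a subset of $\{j:j<W\}^d$. Projection to the first $k$ coordinates gives a synchronous $k$-ary relation, and every such relation arises in this way. An original atom can only hold of nodes on one level or on two consecutive levels. So, once $r$ annotations are chosen, the truth of every new atom depends only on the set of factors of length two of the annotated sequence.

For a nonempty word $u$ over $\Gamma_W$ with $r$ annotations, let $\mathrm{tp}_0(u)$ consist of its first letter, its last letter and its set of factors of length two. For a word with $r-i$ annotations, where $i>0$, put
$$\mathrm{tp}_i(u)=\{\mathrm{tp}_{i-1}(u'): u'\text{ is obtained from }u\text{ by adding one annotation}\}.$$
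By induction, $\mathrm{tp}_i(uv)$ is determined by $\mathrm{tp}_i(u)$ and $\mathrm{tp}_i(v)$, because $u$ and $v$ can be annotated independently. The number of types is elementary in $W$, since each step costs one exponential.

Let $\mathrm{sh}$ fix the empty word. For nonempty $u$, let $\mathrm{sh}(u)$ be the least word, by length and then lexicographically, with the same type $\mathrm{tp}_r$. Its nonempty prefixes have distinct types, as otherwise a factor could be removed. Its length is therefore at most the number of types, and exhaustive search computes it in elementary time. The words $uv$ and $\mathrm{sh}(u)v$ have the same type. This proves (1).

For (2), consider two sequences of columns with $r-i$ annotations, which differ by replacing disjoint factors of bodies by factors with the same $\mathrm{tp}_i$. We show by induction on $i$ that they agree on the subformula with $i$ remaining quantifiers. For $i=0$, they have the same factors of length two. For $i>0$, match any further annotation of one sequence as follows. On each replaced factor, choose an annotation with the same $\mathrm{tp}_{i-1}$. Elsewhere, copy the annotation. The induction hypothesis then applies. The case $i=r$ is (2).

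Finally, on annotated columns of width at most $W$, each atom is recognized by a Büchi automaton of size elementary in $W$. The sentence is obtained by a fixed number of Boolean operations and projections, each costing at most an exponential [7]. Testing the resulting automaton on $uv^\omega$ takes elementary time. ∎

## B Proof of Lemma 12

For any matrix $\prec$, we can express on reduced trees that it linearly orders each level with type at most $\omega$. Linearity is first-order, and equality is definable. The bound on the type says that every node is reached from a minimum by immediate successors, which is a least fixpoint. Take this statement as $\mathit{ok}$.

It remains to give one matrix that, with suitable parameters, orders any reduced tree $t$ that is not finitely branching. In this appendix, *definable* means definable by a matrix with level parameters.

**Step 1: comparing stages.** For $x,y$ on one level, let $\mathrm{sep}(x,y)$ be the least ordinal $\alpha$ with $x\not\simeq_{\alpha+1}y$. If $x\simeq y$, let it be $\infty$, which exceeds all ordinals and satisfies $\infty+1=\infty$. The value is $0$ exactly when the labels differ. If they agree, then
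$$\mathrm{sep}(x,y)=\min_c\ \sup_{c'}\ (\mathrm{sep}(c,c')+1),$$
where $c$ is a child of one of $x,y$ and $c'$ ranges over the children of the other.

We claim that $\mathrm{sep}(x_1,x_2)\le\mathrm{sep}(x_3,x_4)$ is defined by
$$\nu X.\ \ell_1\ne\ell_2\vee\Big(\ell_3=\ell_4\wedge\langle\downarrow\rangle\bigwedge_{j=3,4}[\mathit{sib}_j]\bigvee_{i=1,2}\langle \mathit{sib}_i\rangle[\mathit{sib}_{3-i}]\langle \mathit{sib}_{7-j}\rangle X\Big).$$

The comparison is a fixpoint. This is because the minima are attained, and $\sup_i(\alpha_i+1)\le\sup_j(\beta_j+1)$ holds exactly when every $\alpha_i$ is at most some $\beta_j$.

Conversely, every tuple in a fixpoint satisfies the comparison, by induction on $\mathrm{sep}(x_3,x_4)$. The values $0$ and $\infty$ are immediate, as is the case $\ell_1\neq\ell_2$. Otherwise, instantiate the first universal choice with a child attaining the minimum for $(x_3,x_4)$. All resulting pairs under heads 3 and 4 have a smaller value. The induction hypothesis and the recurrence give the inequality.

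**Step 2: counters.** On some level, $\mathrm{sep}$ takes infinitely many finite values. Suppose otherwise. Then on each level $\simeq_\omega$ equals $\simeq_k$ for some finite $k$. If $x\simeq_\omega y$ on one level and $k$ is chosen for the next, then $x\simeq_{k+1}y$ shows that their children match under $\simeq_\omega$. So $\simeq_\omega$, restricted to pairs of equal level, is a bisimulation of finite index on each level. As $t$ is reduced, it would be finitely branching.

Take such a level $n$ as a parameter. Step 1 defines a total preorder on pairs from $t_n$, whose classes are well-ordered and infinite in number. The pairs of finite rank are definable by a least fixpoint.

A *counter* is a pair of nodes on a level at least $n$ whose ancestors on level $n$ have finite rank. That rank is its *value*. Each level from $n$ onwards carries counters of all values, and moving between these levels preserves the value. Comparison of values is definable. Hence so are addition and multiplication, by their recursive definitions, and so is a pairing function.

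By Lemma 13, we can test whether $n+c\in B$ for a counter of value $c$. To do so, go up to level $n$ and ask for descendants satisfying $\mathit{Count}\wedge B$, with $n'=n$. Consequently, any fixed finite number of arbitrary relations on $\mathbb N$ can be supplied as parameters and tested on counters.

Enumerate the nodes of $t$ without repetition as $z_0,z_1,\dots$. Supply the labelling and the child relation on indices. For a node $x$ on a level at least $n$ and a counter $c$, the relation $x\simeq z_c$ is the greatest fixpoint of the usual bisimulation conditions. It is definable: after moving down, the children of $x$ are reached by sibling moves, and those of $z_c$ by quantifying over counters.

**Step 3: identifying the nodes of level $n$.** Let $k_0<\dots<k_r=n$ be the levels of the deepest common ancestors of pairs from $t_n$, including pairs of equal nodes. Put $\mathrm{mt}(x,y)=j$ if the deepest common ancestor of $x,y$ is on level $k_j$. Let $\mathrm{tr}(x)$ be the lexicographic rank of $\mathrm{word}(x)$ among the words of nodes in $t_n$.

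Both functions are ranks in definable total preorders with finitely many classes. Words are compared by moving upwards. Also, $\mathrm{mt}(x,y)\le\mathrm{mt}(u,v)$ says that $x|k=y|k$ implies $u|k=v|k$ for every $k\le n$. A least fixpoint matches such a rank with a counter: either both are minimal, or their immediate predecessors match.

Supply as further parameters the number $r$, the indices of the nodes in $t_n$, and the functions $\mathrm{mt}$ and $\mathrm{tr}$ on those indices. For $x,z_c\in t_n$ and $j\le r$, define $G(x,c,j)$ by a least fixpoint:

- $G(x,c,r)$ holds if $x\simeq z_c$ and $\mathrm{tr}(x)=\mathrm{tr}(z_c)$.
- For $j<r$, consider the nodes $x'$ with $\mathrm{mt}(x,x')\ge j$ and the indices $c'$ with $\mathrm{mt}(z_c,z_{c'})\ge j$. Then $G(x,c,j)$ holds if every such $x'$ satisfies $G(x',c',j+1)$ for some such $c'$, and every such $c'$ does so for some such $x'$.

Every node on a level strictly between $k_j$ and $k_{j+1}$ has exactly one child. This gives the following fact.

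> $(*)$ If two nodes of level $k_{j+1}$ are bisimilar and have the same word, then the same is true of their ancestors on level $k_j+1$.

We show by downward induction on $j$ that $G(x,c,j)$ implies that $x|k_j$ and $z_c|k_j$ are bisimilar and have the same word. This is clear for $j=r$. For $j<r$, every child of $x|k_j$ has a descendant $x'\in t_n$, and $\mathrm{mt}(x,x')\ge j$. By the induction hypothesis and $(*)$, this child is bisimilar to a child of $z_c|k_j$ with the same word. The converse is symmetric, which proves the assertion.

It follows that $x=z_c$ exactly when $G(x,c,j)$ holds for all $j\le r$. The forward implication is immediate by downward induction. For the converse, suppose that $x\ne z_c$, and let $j=\mathrm{mt}(x,z_c)<r$. By $G(x,c,j+1)$ and $(*)$, the distinct siblings $x|(k_j+1)$ and $z_c|(k_j+1)$ are bisimilar. This is impossible in a reduced tree.

**Step 4: ordering every level.** On a level greater than $n$, we have $x=z_c$ exactly when $x\simeq z_c$ and the parent of $x$ is the parent of $z_c$. A least fixpoint therefore extends the definition of $x=z_c$ from level $n$ to all later levels. Order these levels by indices.

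On levels less than $n$, define $x\prec y$ recursively to mean that some child of $x$ precedes every child of $y$. This orders nodes by their least children. If the next level is linearly ordered with type at most $\omega$, then so is the current one.

The resulting relation satisfies $\mathit{ok}$. Its definition does not mention the agents, and depends on $AP$ only through finite Boolean combinations. Its number of heads is therefore an absolute constant. ∎
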